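\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Short Stability Proofs for Fischer--Burmeister Multiplier Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Hu determined when proportional--integral feedback of the Fischer--Burmeister residual is globally exponentially stable for a strongly convex program with affine inequalities. We give a short proof of their full theorem. Retaining one complementarity term in the energy balance reduces the required nonlinear error bound to the fact that a linear map with no nontrivial zero in a closed cone is bounded below on it. Necessity follows by differentiating one linear functional. We also obtain their local stability boundary and decay-rate thresholds from a single quadratic factor of the characteristic polynomial.
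\end{abstract}

\section{Introduction}

A Lagrange multiplier can be regarded as a control input that steers a gradient flow toward the solution of a constrained problem. Integral control of the constraint values produces the classical primal--dual flow~\cite{FP}, and proportional--integral (PI) control gives a wider family of methods~\cite{CMO}. For inequalities, the controller must also enforce the sign and complementarity conditions on the multipliers.

For the problem $\min_{x\in\mathbb R^n}f(x)$ subject to $g(x)\le0$, with $g:\mathbb R^n\to\mathbb R^m$ and constraint Jacobian $J$, Liu and Hu~\cite{LH} achieve this through the Fischer--Burmeister (FB) function~\cite{Fischer}
\[
\phi(y,\mu):=\sqrt{\mu^2+y^2}-\mu+y .
\]
It vanishes if and only if (iff) $y\le0$, $\mu\ge0$, and $\mu y=0$. With $\psi_j:=\phi(g_j(x),\mu_j)$, their ideal FB-PI dynamics are
\begin{equation}
\dot x=-\nabla f(x)-J(x)^\top\mu,\quad
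\dot\mu=K_p\dot\psi+K_i\psi,
\label{eq:implicit}
\end{equation}
where $K_p=\operatorname{diag}(k_{p,j})\succeq0$ and $K_i=\operatorname{diag}(k_{i,j})\succ0$.

Our main subject is \cite[Thm.~4]{LH}, which concerns strongly convex objectives, affine constraints, and a unique Karush--Kuhn--Tucker (KKT) pair. Under a gain condition, that pair is globally asymptotically stable (GAS), and it is globally exponentially stable (GES) iff the constraint normals are positively linearly independent. After an energy estimate, the proof in~\cite{LH} needs three separate arguments. LaSalle's principle gives GAS. A global error bound, proved by contradiction through limits of the FB residual at vanishing, finite, and infinite scales, gives GES. A bound on the vector field along a ray, combined with Gronwall's inequality, gives necessity. We keep the coordinates and energy functions of~\cite{LH} and contribute the following.

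\noindent 1) We replace the first two arguments with two bounds for linear maps on cones, each immediate from one hypothesis. These suffice once a term discarded in~\cite{LH} is left in the energy estimate.

\noindent 2) We replace the third argument with a one-line differential inequality for a weighted sum of the integral states.

\noindent 3) We give a joint proof of the other two theorems of that paper, \cite[Thms.~2 and~3]{LH}, without root-crossing counts or contour integrals.

The three theorems are due to Liu and Hu, and we know of no earlier proofs other than theirs. No result of~\cite{LH} is assumed below. The proof of the main theorem consists of Sections~\ref{sec:real}--\ref{sec:global} and Appendix~\ref{app:global}, and is independent of the local analysis.

\subsection{Related Work}

\noindent 1.~\textit{Energy Methods for Primal--Dual Flows.}
Qu and Li~\cite{QL} used a quadratic energy with a primal--dual cross term to prove GES under a full-row-rank assumption. Tang, Qu, and Li~\cite{TQL} obtained semi-global rates for linearly independent active gradients. Their proof exploits the dissipation of inactive multipliers, and their counterexample to GES has multipliers drifting at constant speed. Both features are precedents for our argument. Hoffman's bound~\cite{Hoffman} yields semi-global rates for proximal flows in~\cite{OPJ}. Decay that is first linear and then exponential is derived from contraction theory in~\cite{Weak} and, for antiwindup PI feedback, in~\cite{SPPID}. These works concern feedback laws other than~\eqref{eq:implicit}.

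\noindent 2.~\textit{Multiplier Uniqueness and Interlacing.}
The description of uniqueness by a cone of directions is classical for linear programs~\cite{Mangasarian} and for KKT multipliers~\cite{Kyparisis}. We reprove the easy implication that we need. Locating real roots between the poles of a rational function is the standard treatment of secular equations~\cite{Golub}. For heat equations with memory, the real roots move monotonically with a parameter and at most one nonreal pair remains~\cite{IS,EI}. Our local analysis applies this idea to the integral gain.

\section{Integral Coordinates and Residual Factorization}
\label{sec:real}

\subsection{Well-Posedness}

As in~\cite{LH}, system~\eqref{eq:implicit} is interpreted through the integral state $\nu:=\mu-K_p\psi$. The function $\phi$ is $2$-Lipschitz in each argument and nonincreasing in $\mu$. For $k\ge0$, the scalar map $\mu\mapsto\nu=\mu-k\phi(y,\mu)$ therefore has difference quotients in $[1,1+2k]$. It is a bijection of $\mathbb R$, and increments satisfy $|\Delta\mu|\le|\Delta\nu|+2k|\Delta y|$. Thus $\mu$ and $\psi$ are globally Lipschitz functions of $(g(x),\nu)$, and the dynamics read
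\begin{equation}
\dot x=-\nabla f(x)-J(x)^\top\mu,\quad \dot\nu=K_i\psi .
\label{eq:sys}
\end{equation}
At an equilibrium $\psi=0$ and $\nu=\mu$, so the equilibria are the KKT pairs.

If $g$ is affine and $\nabla f$ is globally Lipschitz, then so is the vector field in~\eqref{eq:sys}. Solutions are then unique, $C^1$, and defined for all $t\ge0$. In this case $(x,\mu)\mapsto(x,\nu)$ is bi-Lipschitz, so GAS and GES mean the same in both coordinate systems.

\subsection{Two Nonnegative Factors}

Set $p:=\mu+\psi$ and $s:=\psi-g(x)$. With $\varrho:=(\mu_j^2+g_j^2)^{1/2}$, we have $p_j=\varrho+g_j$ and $s_j=\varrho-\mu_j$. Since $2(\varrho+g_j)(\varrho-\mu_j)=(\varrho-\mu_j+g_j)^2$, every state satisfies
\begin{equation}
p\ge0,\qquad s\ge0,\qquad p^\top s=\tfrac12\|\psi\|^2 .
\label{eq:factor}
\end{equation}
The global analysis uses no further property of $\phi$.

\section{Global Stability and Positive Independence}
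\label{sec:global}

Let $g(x)=Cx-d$, and let $f$ be $\ell$-strongly convex with a globally Lipschitz gradient. Assume that there is exactly one KKT pair $(x^\star,\mu^\star)$. Write $u:=x-x^\star$, $v:=\nu-\mu^\star$, and $N:=\|(u,v)\|$. GES means that $N(t)\le AN(0)\exp(-ct)$ for all solutions, with fixed $A,c>0$.

\subsection{The Characterization}

The gain condition and the geometric condition are
\begin{gather}
\ell I-C^\top(4K_p+2I)^{-1}C\succ0,
\label{eq:gain}\\
\ker C^\top\cap\mathbb R^m_+=\{0\}.
\label{eq:geom}
\end{gather}

\begin{theorem}[Global characterization {\cite[Thm.~4]{LH}}]
\label{thm:global}
Under the assumptions above, fix diagonal gains $K_p\succeq0$ and $K_i\succ0$.

\noindent 1)~If \eqref{eq:gain} holds, the equilibrium of~\eqref{eq:sys} is GAS.

\noindent 2)~If \eqref{eq:gain} and \eqref{eq:geom} hold, it is GES.

\noindent 3)~If \eqref{eq:geom} fails, it is not GES, whether or not \eqref{eq:gain} holds.
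\end{theorem}

\subsection{The Complementarity Gap}

Let $s^\star:=d-Cx^\star\ge0$ be the optimal slack, and define
\[
R:=\|(u,\psi,C^\top v)\|,\qquad \sigma:=p^\top s^\star\ge0 .
\]
The gap $\sigma$ measures the weight that $p$ places on constraints inactive at $x^\star$. We write $X\lesssim Y$ if $X\le KY$ for a constant $K>0$ depending only on the problem and the gains. Under~\eqref{eq:gain}, a quadratic energy $W$ comparable to $N^2$ satisfies
\begin{equation}
R^2+\sigma\lesssim-\dot W .
\label{eq:diss}
\end{equation}
The state error obeys two bounds:
\begin{align}
N&\lesssim R+\sigma &&\text{by uniqueness of }\mu^\star,
\label{eq:near}\\
N&\lesssim R+1 &&\text{if \eqref{eq:geom} holds}.
\label{eq:far}
\end{align}
By~\eqref{eq:near}, $W$ is a strict Lyapunov function, which gives GAS. The two bounds together give GES because $\min\{\sigma,1\}\le\sqrt\sigma$. Necessity comes from the sign of $s$ alone. Appendix~\ref{app:global} contains the complete proof.

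The term $\sigma$ is part of a remainder that is computed in \cite[App.~D.2]{LH} and then dropped. Without it, $N$ must be bounded by $R$ alone, and this is the nonlinear estimate of \cite[App.~D.6]{LH}. With it, only linear maps have to be bounded below.

The proof also quantifies the loss of GES. Suppose that \eqref{eq:gain} holds and \eqref{eq:geom} fails. By \eqref{eq:upper} and \eqref{eq:lower} below, the worst-case time to reach $N\le1$ from $N(0)=M$ is then of exact order $M$ as $M\to\infty$.

\section{Local Stability Through a Quadratic Factor}
\label{sec:local}

\subsection{The Active Block}

Now let $f,g\in C^2$, with no convexity assumption. Consider a KKT pair at which only $g_1$ is active, with $\mu_1^\star>0$ and $\nabla g_1(x^\star)=\chi n_A$, where $\chi>0$ and $\|n_A\|=1$. Let $H$ be the Hessian of $f+g^\top\mu^\star$ at $x^\star$, and complete $n_A$ to an orthogonal matrix $[n_A\ Q]$. Put
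\begin{gather*}
T:=Q^\top HQ,\qquad b:=Q^\top Hn_A,\\
e:=n_A^\top Hn_A+k_{p,1}\chi^2,\qquad q:=k_{i,1}\chi^2,
\end{gather*}
and assume $T\succ0$. For $n=1$, read $b=0$ and $\lambda_{\min}(T)=\infty$.

The function $\phi$ is smooth away from the origin, so the field in~\eqref{eq:sys} is $C^1$ near this equilibrium. The gradient of $\phi$ is $(1,0)$ in the active channel and $(0,-1)$ in the others. Each inactive channel thus linearizes to the stable equation $\delta\dot\nu_j=-k_{i,j}\delta\nu_j/(1+k_{p,j})$. The Jacobian is block triangular, and its remaining block, in the coordinates $(n_A^\top\delta x,Q^\top\delta x,\chi\delta\nu_1)$, is
\[
M_q:=\begin{bmatrix}-e&-b^\top&-1\\-b&-T&0\\q&0&0\end{bmatrix}.
\]
Its decay margin is $\gamma(q):=-\max\operatorname{Re}\operatorname{spec}(M_q)$.

\subsection{Stability and Rate Thresholds}

For $0\le r<\lambda_{\min}(T)$ and $t\ge0$, define
\begin{align*}
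S_r(t)&:=\bigl((T-rI)^2+tI\bigr)^{-1},\\
\beta_r(t)&:=b^\top TS_r(t)b,\qquad e_r:=2r+\beta_r(0),\\
h_r(t)&:=(r^2+t)\bigl(1+b^\top S_r(t)b\bigr),\\
q_r&:=r\bigl(e-r-b^\top(T-rI)^{-1}b\bigr).
\end{align*}
Diagonalizing $T$ shows that $h_0$ increases strictly from $0$ to $\infty$ and that, for $b\ne0$, $\beta_r$ decreases strictly to $0$. Each $q>0$ therefore determines one $t_q>0$ with $h_0(t_q)=q$. The function $\beta(q):=\beta_0(t_q)$ is zero if $b=0$. Otherwise it decreases strictly, with limits $e_0=b^\top T^{-1}b$ at $0$ and $0$ at $\infty$. For $b\ne0$, set
\[
q_{\min}(r,e):=
\begin{cases}
h_r\bigl(\beta_r^{-1}(e-2r)\bigr),&2r<e<e_r,\\
q_r,&e\ge e_r.
\end{cases}
\]

\begin{theorem}[Stability threshold {\cite[Thm.~2]{LH}}]
\label{thm:boundary}
For $q>0$, the equilibrium is locally exponentially stable iff $e>\beta(q)$, and it is unstable when $e<\beta(q)$. When $e=\beta(q)$, the numbers $\pm i\sqrt{t_q}$ are simple eigenvalues of $M_q$, and the others have negative real part.
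\end{theorem}

\begin{theorem}[Rate thresholds {\cite[Thm.~3]{LH}}]
\label{thm:rate}
The margin $\gamma$ has the following properties.

\noindent 1)~Let $0<r<\lambda_{\min}(T)$. For $b\ne0$, we have $\gamma(q)>r$ iff $e>2r$ and $q>q_{\min}(r,e)$. For $b=0$, the same holds with $r(e-r)$ in place of $q_{\min}(r,e)$.

\noindent 2)~Let $b\ne0$, $0<e<2\lambda_{\min}(T)$, and $c_b:=b^\top Tb$. Then $\sup_{q>0}\gamma(q)=e/2$, the supremum is not attained, and
\begin{align*}
\gamma(q)&=e/2-c_b/(2q)+O(q^{-2}),&&q\to\infty,\\
q_{\min}(e/2-\delta,e)&=c_b/(2\delta)+O(1),&&\delta\downarrow0 .
\end{align*}
\end{theorem}

By the intermediate value theorem, all but two eigenvalues of $M_q$ lie in $(-\infty,-\lambda_{\min}(T)]$. These eigenvalues can only move to the right as $q$ grows. The trace does not depend on $q$, so the sum of the remaining two can only move to the left. Both theorems thereby reduce to the signs of the coefficients of one quadratic; see Appendix~\ref{app:local}.

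\section{Conclusion}

The global characterization of Liu and Hu follows from the factorization~\eqref{eq:factor}, one energy estimate, and two linear bounds on cones. Their two local theorems follow from one monotone quadratic factor. We have not revisited their estimates for the smoothed residual or their large-gain analysis of several active constraints.

\begin{thebibliography}{99}
\bibitem{FP} D. Feijer and F. Paganini, ``Stability of primal--dual gradient dynamics and applications to network optimization,'' \emph{Automatica}, vol.~46, pp.~1974--1981, 2010.
\bibitem{CMO} V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto, ``A new framework for constrained optimization via feedback control of Lagrange multipliers,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{LH} K. Liu and J. Hu, ``Fischer--Burmeister-based multiplier dynamics in inequality-constrained optimization,'' arXiv:2611.02991, 2026.
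\bibitem{Fischer} A. Fischer, ``A special Newton-type optimization method,'' \emph{Optimization}, vol.~24, pp.~269--284, 1992.
\bibitem{QL} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, pp.~43--48, 2019.
\bibitem{TQL} Y. Tang, G. Qu, and N. Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' \emph{Syst. Control Lett.}, vol.~144, 2020.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
\bibitem{OPJ} I. K. Ozaslan, P. Patrinos, and M. R. Jovanovi\'c, ``Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems,'' arXiv:2408.15969, 2024.
\bibitem{Weak} V. Centorrino, A. Davydov, A. Gokhale, G. Russo, and F. Bullo, ``On weakly contracting dynamics for convex optimization,'' arXiv:2403.07572, 2024.
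\bibitem{SPPID} V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, ``SPPID: Saddle-point PID for constrained optimization,'' arXiv:2609.31086, 2026.
\bibitem{Mangasarian} O. L. Mangasarian, ``Uniqueness of solution in linear programming,'' \emph{Linear Algebra Appl.}, vol.~25, pp.~151--162, 1979.
\bibitem{Kyparisis} J. Kyparisis, ``On uniqueness of Kuhn--Tucker multipliers in nonlinear programming,'' \emph{Math. Program.}, vol.~32, pp.~242--246, 1985.
\bibitem{Golub} G. H. Golub, ``Some modified matrix eigenvalue problems,'' \emph{SIAM Rev.}, vol.~15, pp.~318--334, 1973.
\bibitem{IS} S. Ivanov and T. Sheronova, ``Spectrum of the heat equation with memory,'' arXiv:0912.1818, 2009.
\bibitem{EI} A. Eremenko and S. Ivanov, ``Spectra of the Gurtin--Pipkin type equations,'' arXiv:1009.5581, 2010.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

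\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

Put $G:=\nabla f(x)-\nabla f(x^\star)$ and
\[
z:=p-\mu^\star=v+(I+K_p)\psi .
\]
The error equations are $\dot u=-G-C^\top(z-\psi)$ and $\dot v=K_i\psi$. Complementarity gives $\mu^{\star\top}s^\star=0$, so $\sigma=z^\top s^\star$.

\subsection{The Energy Estimate}

Assume~\eqref{eq:gain}. Since $s-s^\star=\psi-Cu$ and $\mu^{\star\top}s\ge0$, \eqref{eq:factor} gives
\[
z^\top(\psi-Cu)=(p-\mu^\star)^\top(s-s^\star)\le\tfrac12\|\psi\|^2-\sigma .
\]
Together with $u^\top G\ge\ell\|u\|^2$, this shows that $V:=\frac12\|u\|^2+\frac12v^\top K_i^{-1}v$ satisfies
\begin{align*}
\dot V&=-u^\top G-(Cu)^\top(z-\psi)+\bigl(z-(I+K_p)\psi\bigr)^\top\psi\\
&\le-\bigl[\ell\|u\|^2-(Cu)^\top\psi+\psi^\top(K_p+\tfrac12I)\psi\bigr]-\sigma .
\end{align*}
The bracket is positive definite in $(u,\psi)$, because the Schur complement of its $\psi$ block is the matrix in~\eqref{eq:gain}. Next, $\|G\|\lesssim\|u\|$ and Young's inequality give a constant $K$ with
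\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}(u^\top C^\top v)
&=-(C^\top v+G+C^\top K_p\psi)^\top C^\top v\\
&\quad+u^\top C^\top K_i\psi\\
&\le-\tfrac12\|C^\top v\|^2+K(\|u\|^2+\|\psi\|^2).
\end{align*}
For a small fixed $\eta>0$, the function $W:=V+\eta u^\top C^\top v$ therefore satisfies $N^2\lesssim W\lesssim N^2$ and~\eqref{eq:diss}.

\subsection{Two Bounds on Cones}

If a linear map $\Lambda$ vanishes at no nonzero point of a closed cone $\mathcal K\subseteq\mathbb R^m$, then
\begin{equation}
\|a\|\lesssim\|\Lambda a\|\quad\text{for }a\in\mathcal K,
\label{eq:cone}
\end{equation}
as one sees by minimizing $\|\Lambda a\|$ over the unit vectors of $\mathcal K$. We also have $N\lesssim R+\|z\|$ and $\|C^\top z\|\lesssim R$, by the definition of $z$.

First take $\Lambda a:=(C^\top a,a^\top s^\star)$ and
\[
\mathcal K:=\{a: a_j\ge0\text{ whenever }\mu_j^\star=0\}.
\]
Suppose $a\in\mathcal K$ and $\Lambda a=0$. For small $\theta>0$, the vector $\mu^\star+\theta a$ is nonnegative, is orthogonal to $s^\star$, and satisfies stationarity at $x^\star$. It is a KKT multiplier, so uniqueness forces $a=0$. Now $z\in\mathcal K$ because $p\ge0$. Hence $\|z\|\lesssim R+\sigma$ by~\eqref{eq:cone}, which proves~\eqref{eq:near}.

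Under~\eqref{eq:geom}, we may also take $\Lambda:=C^\top$ and $\mathcal K:=\mathbb R^m_+$. Then $\|p\|\lesssim\|C^\top z+C^\top\mu^\star\|\lesssim R+1$. Hence $\|z\|\lesssim R+1$, which proves~\eqref{eq:far}.

\subsection{Asymptotic and Exponential Stability}

Multiplying~\eqref{eq:near} by $N$ and applying Young's inequality to $NR$ gives
\[
N^2\lesssim R^2+N\sigma\le(1+N)(R^2+\sigma).
\]
By~\eqref{eq:diss}, $\dot W\le-2cW/(1+\sqrt W)$ for some $c>0$. Along a nonequilibrium solution, $\omega:=\sqrt W$ is thus decreasing, and $\frac{\mathrm d}{\mathrm dt}(\omega+\log\omega)\le-c$. Consequently,
\begin{equation}
\omega(t)\le\omega(0)\min\{1,\exp(\omega(0)-ct)\}.
\label{eq:upper}
\end{equation}
Since $\omega$ is comparable to $N$, this proves part~1).

If \eqref{eq:geom} also holds, then \eqref{eq:near} and \eqref{eq:far} give
\[
N\lesssim R+\min\{\sigma,1\}\le R+\sqrt\sigma .
\]
Hence $W\lesssim R^2+\sigma\lesssim-\dot W$, which proves part~2).

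\subsection{Necessity}

Let the gains be arbitrary, and let $a\ge0$ be nonzero with $C^\top a=0$. Scale $a$ so that $\xi:=K_i^{-1}a$ is a unit vector. Because $s\ge0$, every solution satisfies
\[
\tfrac{\mathrm d}{\mathrm dt}\,\xi^\top v=a^\top\psi\ge a^\top(Cx-d)=-a^\top d .
\]
For $M>0$, the solution with $u(0)=0$ and $v(0)=M\xi$ therefore has $N(0)=M$ and
\begin{equation}
N(t)\ge\xi^\top v(t)\ge M-t\,a^\top d .
\label{eq:lower}
\end{equation}
GES would give $A\exp(-ct)\ge1-t\,a^\top d/M$ for all $M,t>0$. Letting $M\to\infty$ and then $t\to\infty$ yields $0\ge1$. This contradiction proves part~3).\hfill$\square$

\section{Proofs of Theorems~\ref{thm:boundary} and~\ref{thm:rate}}
\label{app:local}

We fix $T$, $b$, and $e$, and let $q$ range over all of $\mathbb R$.

\subsection{The Quadratic Factor}

Let $\tau_1<\dots<\tau_k$ be those eigenvalues of $T$ on whose eigenspaces $b$ has a nonzero projection $b_j$. Put $\tau_{k+1}:=\infty$ and $c_j:=\tau_j\|b_j\|^2>0$, so that $\sum_jc_j=c_b$. A Schur complement gives $\det(\lambda I-M_q)=\det(\lambda I+T)F_q(\lambda)$, where
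\begin{align*}
F_q(\lambda)&:=\lambda^2+e\lambda+q-\lambda b^\top(\lambda I+T)^{-1}b\\
&\phantom{:}=\lambda^2+e\lambda+q-\|b\|^2+\sum_{j=1}^k\frac{c_j}{\lambda+\tau_j}.
\end{align*}
On $(\tau_j,\tau_{j+1})$, the function $\rho\mapsto F_q(-\rho)$ runs from $-\infty$ to $+\infty$. Let $\rho_j=\rho_j(q)$ be its smallest zero there. Increasing $q$ adds a positive constant to the function, so $\rho_j$ is strictly decreasing in $q$.

The polynomial $F_q(\lambda)\prod_j(\lambda+\tau_j)$ is monic of degree $k+2$, has second coefficient $e+\sum_j\tau_j$, and vanishes at each $-\rho_j$. Hence
\begin{equation}
F_q(\lambda)=\pi_q(\lambda)\prod_j\frac{\lambda+\rho_j}{\lambda+\tau_j},
\label{eq:split}
\end{equation}
where
\begin{align*}
\pi_q(\lambda)&=\lambda^2+\alpha(q)\lambda+q\textstyle\prod_j(\tau_j/\rho_j),\\
\alpha(q)&=e-\textstyle\sum_j(\rho_j-\tau_j).
\end{align*}
If $b=0$, then $\alpha\equiv e$. Otherwise $\alpha$ is strictly increasing and $\alpha<e$.

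Apart from the two roots of $\pi_q$, the eigenvalues of $M_q$ are real and at most $-\lambda_{\min}(T)$. Let $0\le r<\lambda_{\min}(T)$. The quadratic $\pi_q(\lambda-r)=\lambda^2+(\alpha-2r)\lambda+\pi_q(-r)$ is Hurwitz iff its coefficients are positive. By~\eqref{eq:split}, $\pi_q(-r)$ has the sign of $F_q(-r)=q-q_r$. Thus
\begin{equation}
\gamma(q)>r\iff\min\{\alpha(q)-2r,\;q-q_r\}>0 .
\label{eq:test}
\end{equation}

\subsection{The Rate Threshold}

At $\lambda=-r+i\sqrt t$, we have $\lambda^2=-2r\lambda-(r^2+t)$ and $(\lambda I+T)^{-1}=(T+\bar\lambda I)S_r(t)$. Therefore
\begin{equation}
F_q(\lambda)=\lambda\bigl(e-2r-\beta_r(t)\bigr)+q-h_r(t).
\label{eq:line}
\end{equation}
Criterion~\eqref{eq:test} settles part~1) of Theorem~\ref{thm:rate} if $b=0$ or $e\le2r$. Otherwise, put $\hat q:=q_{\min}(r,e)$, still allowing $r=0$.

\noindent (i)~If $e<e_r$, take $t:=\beta_r^{-1}(e-2r)>0$. By~\eqref{eq:line}, $F_{\hat q}$ has the nonreal zero $-r+i\sqrt t$, so $\pi_{\hat q}(\lambda)=(\lambda+r)^2+t$. Hence $\alpha(\hat q)=2r$, and $\pi_{\hat q}(-r)>0$ gives $\hat q>q_r$.

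\noindent (ii)~If $e\ge e_r$, then $\hat q=q_r$ and $\pi_{\hat q}(-r)=0$. By~\eqref{eq:split}, $\alpha(\hat q)-2r=\pi_{\hat q}'(-r)$ has the sign of $F_{\hat q}'(-r)=e-e_r\ge0$.

In both cases the minimum in~\eqref{eq:test} vanishes at $\hat q$. It is strictly increasing in $q$, so part~1) of Theorem~\ref{thm:rate} follows.

\subsection{The Stability Threshold}

For $q>0$, we claim that $\alpha(q)$ and $e-\beta(q)$ have the same sign. They are equal if $b=0$, so let $b\ne0$ and $r=0$. If $e\le0$, both are negative. If $0<e<e_0$, both increase strictly and vanish at $\hat q$, by~(i). If $e\ge e_0$, both are positive, since $\beta(q)<e_0$ and (ii) gives $\alpha(0)\ge0$.

As $\pi_q(0)>0$, both roots of $\pi_q$ lie in the open left half-plane if $e>\beta(q)$ and in the open right half-plane if $e<\beta(q)$. If $e=\beta(q)$, they are $\pm i\sqrt{t_q}$ by~\eqref{eq:line}. All other eigenvalues of the Jacobian are real and negative. An equilibrium of a $C^1$ field is locally exponentially stable iff its Jacobian is Hurwitz, and it is unstable if an eigenvalue has positive real part \cite[Cor.~4.3, Thm.~4.7]{Khalil}. This proves Theorem~\ref{thm:boundary}.

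\subsection{Large Gains}

Assume $b\ne0$ and $0<e<2\lambda_{\min}(T)$. For each fixed $\rho\in(\tau_j,\tau_{j+1})$, we have $F_q(-\rho)>0$ once $q$ is large. Thus $\rho_j\to\tau_j$ as $q\to\infty$, and the equation $F_q(-\rho_j)=0$ becomes $c_j/(\rho_j-\tau_j)=q+O(1)$. It follows that
\begin{equation}
\alpha(q)=e-c_b/q+O(q^{-2}).
\label{eq:asym}
\end{equation}
The roots of $\pi_q$ sum to $-\alpha(q)$, so $\gamma(q)\le\alpha(q)/2<e/2$ for all $q$. For large $q$ they are nonreal, since $\pi_q(0)\to\infty$. Their real part then exceeds $-\lambda_{\min}(T)$, and hence $\gamma(q)=\alpha(q)/2$. This gives the supremum and the first expansion.

Finally, let $r=e/2-\delta>0$ with $0<2\delta<\beta_0(0)$. Since $\beta_0(0)\le\beta_r(0)$, case~(i) applies and gives $\alpha(\hat q)=e-2\delta$. Because $\alpha$ is increasing and stays below $e$, we have $\hat q\to\infty$ as $\delta\downarrow0$. Now~\eqref{eq:asym} yields $c_b/(2\delta)=\hat q+O(1)$, which completes the proof of Theorem~\ref{thm:rate}.\hfill$\square$

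\end{document}
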